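# Low-Rank Covariance Matrix Recovery From the Minimum Number of Rank-One Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter determines how many noiseless rank-one measurements are needed to recover a fixed complex $N\times N$ positive semi-definite (PSD) matrix of known rank $1\le K<N$, and attains that number efficiently. Let $D=2NK-K^2$. We give a structured, nonadaptive random design for which a closed-form expression in $D$ measurements is exact with any prescribed probability below one. One further measurement and a short sign search make recovery exact with probability one. A factorization of the matrix is then obtained in $\mathcal O(NK^2)$ expected exact arithmetic operations. Both counts are optimal, even among adaptive schemes with PSD sensing matrices of arbitrary rank. The existing analytical solution requires $D+N-K$ measurements. We also give a search-free method that solves only linear systems and succeeds with probability one from $D+\lceil 2(N-K)/(K+2)\rceil$ measurements.**

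***Index Terms*—Covariance sketching, rank-one measurements, optimal sample complexity, phase retrieval.**

## I. Introduction

Covariance sketching, quantum tomography and phase retrieval all ask for a low-rank PSD matrix to be reconstructed from values of its quadratic form. A complex $N\times N$ PSD matrix of rank $K$ has
$$D=2NK-K^2$$
real parameters. We ask how many measurements beyond $D$ exact recovery requires, and whether a fast decoder needs more than an arbitrary one.

Earlier work falls into three groups. Convex and nonconvex optimization methods use random measurements, with guarantees at order $NK$ or above [2], [3], [4]. Analytical methods use designed measurements. The closest to this letter is that of Wang, Fang, Ma, Wang and Leus [1], who compute the null space of the matrix and recover it with probability one from
$$(N-K)(2K+1)+K^2=D+(N-K)$$
rank-one measurements. For $K=1$, this count $3N-2$ appears in [5]. The Schur-complement construction of [6] is more economical, but its sensing matrices are not all of rank one.

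The third group concerns identifiability. Dimension arguments show that one generic measurement beyond the number of parameters identifies almost every low-rank matrix [7], but they supply no efficient decoder. For $K=1$, Finkelstein [8] constructed $2N$ rank-one measurements that identify almost every signal. Xu [9] recently proved that $2N-1$ nonadaptive PSD measurements never do, and suggested low-rank matrices as a further direction. For real signals and $K=1$, lattice reduction succeeds with $N+1$ Gaussian measurements [10], [11].

For every $1\le K<N$, we reduce the excess $N-K$ of [1] to one. The recovery guarantee is unchanged, and the expected cost is $\mathcal O(NK^2)$ operations (Theorem 1). The last excess measurement can be dropped if any positive failure probability is allowed. Otherwise it cannot, even with adaptivity (Theorem 3). If the decoder may only solve a fixed sequence of linear systems, we reduce the excess to $\lceil 2(N-K)/(K+2)\rceil$ (Theorem 2).

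Several ingredients are borrowed. Completion from a $K\times K$ block is used in [1], [6]. Resolving many binary ambiguities with one measurement is the idea of [8]. Selecting a root by means of a strong reference is familiar from holography and minimum-phase signal design [12], [13]. Our search combines branch-and-prune [14] with geometric weights, as in superincreasing knapsacks [15].

## II. Problem Formulation

Fix $1\le K<N$ and put $n=N-K$, so that $D=K^2+2Kn$. Let $\mathcal M_K$ be the set of PSD matrices in $\mathbb C^{N\times N}$ of rank exactly $K$. For an unknown $R\in\mathcal M_K$, *measuring* a vector $a\in\mathbb C^N$ means observing
$$q(a)=a^HRa.$$
As in [1], $R$ is arbitrary but fixed, and probabilities refer to the random design. We do not ask one realization of the design to recover all matrices simultaneously.

We write $e_k$ for standard unit vectors and $\mathrm i=\sqrt{-1}$. We use the polarization identity
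$$\beta(a,b):=\operatorname{Re}(a^HRb)=\tfrac12\big(q(a+b)-q(a)-q(b)\big).\tag{1}$$
Costs count exact arithmetic operations, square roots and comparisons.

The lower bounds apply to a larger class. An *adaptive PSD scheme* draws a random seed and observes
$$y_m=\operatorname{tr}(A_mR),\qquad A_m\succeq0,\qquad m=1,\dots,M.$$
Each $A_m$ is a Borel function of the seed and of $y_1,\dots,y_{m-1}$. The output is any Borel function of the seed and all observations.

## III. Proposed Method

We first reduce the problem to finding a $K\times K$ matrix and $n$ vectors in $\mathbb C^K$. The method of [1] spends $2K+1$ measurements on each such vector. We give two ways to spend fewer.

### A. Reduction to a Factorization of $R$

Draw $V=[v_1\ \cdots\ v_K]\in\mathbb C^{N\times K}$ with independent $\mathcal{CN}(0,1)$ entries, and measure the $K^2$ vectors
$$v_k\quad(1\le k\le K),\qquad v_k+v_l,\quad v_k+\mathrm iv_l\quad(k<l).\tag{2}$$
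By (1), these measurements determine $G=V^HRV$.

Write $R=U\Sigma U^H$, where $U\in\mathbb C^{N\times K}$ has orthonormal columns and $\Sigma\succ0$. The matrix $\Gamma=U^HV$ has independent $\mathcal{CN}(0,1)$ entries, so it is almost surely invertible. With $Z=\Gamma^{-1}U^H$, we have
$$G=\Gamma^H\Sigma\Gamma\succ0,\qquad ZV=I,\qquad R=Z^HGZ,\qquad V^HR=GZ.\tag{3}$$
In particular, $Z$ and $R$ have the same null space.

Let $V_1$ consist of the first $K$ rows of $V$ and $V_2$ of the others. Partition the columns of $Z=[Z_1\ Z_2]$ accordingly. Almost surely $V_1$ is invertible, and
$$Z_1=(I-Z_2V_2)V_1^{-1}.\tag{4}$$
It remains to find the columns $Ze_{K+j}$, $1\le j\le n$, of $Z_2$.

### B. A Closed Form From $D$ Measurements

Fix $T\ge1$. Draw $\tau_1,\dots,\tau_n$ uniformly from $[T,2T]$, independently of one another and of $V$. Set
$$u_j=e_{K+j}+\tau_jv_1,\qquad z_j=Zu_j=Ze_{K+j}+\tau_je_1 .$$
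For each $j$, measure the $2K$ vectors
$$u_j,\qquad u_j+v_k\quad(2\le k\le K),\qquad u_j+\mathrm iv_k\quad(1\le k\le K).\tag{5}$$
Together, (2) and (5) contain $D$ vectors.

Let $b_j=Gz_j=V^HRu_j$. Its $k$th entry has real part $\beta(v_k,u_j)$ and imaginary part $\beta(\mathrm iv_k,u_j)$. Thus we know all of $b_j$ except the real part of its first entry. Let $\tilde b_j$ be the known vector obtained by setting that real part to zero.

To isolate the missing number, define
$$\gamma=1/(G^{-1})_{11},\qquad g=\gamma G^{-1}e_1,\qquad \Pi x=x-\operatorname{Re}(x_1)\,g .$$
Since $g_1=1$, the real-linear map $\Pi$ satisfies $\Pi g=0$ and $\operatorname{Re}(\Pi x)_1=0$. Since $Gg=\gamma e_1$, we also have $g^HGg=\gamma$ and $\operatorname{Re}(g^HG\,\Pi x)=0$. Therefore
$$x^HGx=(\Pi x)^HG(\Pi x)+\gamma(\operatorname{Re}x_1)^2.\tag{6}$$

The vectors $G^{-1}\tilde b_j$ and $z_j$ differ by a real multiple of $g$. Hence $p_j:=\Pi(G^{-1}\tilde b_j)$ equals $\Pi z_j$. Writing $t_j=\operatorname{Re}(e_1^Tz_j)$ and applying (3) and (6), we obtain
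$$z_j=p_j+t_jg,\qquad r_j:=|t_j|=\sqrt{\big(q(u_j)-p_j^HGp_j\big)/\gamma}.\tag{7}$$
Only the signs of the $t_j$ remain unknown. The shifts $\tau_jv_1$ make them positive with high probability, which suggests the estimate
$$\hat Ze_{K+j}=p_j+r_jg-\tau_je_1 .\tag{8}$$

*Proposition 1:* With probability at least $1-T^{-2}$, all of $t_1,\dots,t_n$ are positive, and (8) is exact for every $j$.

*Proof:* See Appendix A. □

The bound does not depend on $N$, $K$ or the spectrum of $R$.

### C. Recovering All Signs From One Measurement

To remove the remaining failure probability, also measure
$$u_0=v_1+\sum_{j=1}^n3^{-j}u_j.\tag{9}$$
This vector does not depend on the observations. The projection
$$p_0:=\Pi(Zu_0)=\Pi e_1+\sum_{j=1}^n3^{-j}p_j$$
is known. The formula in (7), with $j=0$, therefore gives
$$r_0=|t_0|,\qquad t_0=1+\sum_{j=1}^n3^{-j}t_j .$$

We build lists of candidate signs, starting with $\mathcal L_0=\{+1,-1\}$. For $j\ge1$, extend each member of $\mathcal L_{j-1}$ by both values of $\sigma_j$. Keep $(\sigma_0,\dots,\sigma_j)$ in $\mathcal L_j$ if
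$$\Big|\sigma_0r_0-1-\sum_{l=1}^j3^{-l}\sigma_lr_l\Big|\le\theta_j:=\sum_{l=j+1}^n3^{-l}r_l.\tag{10}$$
The true signs pass every test by the triangle inequality. Sign problems of this kind are NP-hard in general [16], but our randomization keeps the lists short.

*Proposition 2:* For every $R\in\mathcal M_K$ and $T\ge1$, the list $\mathcal L_n$ almost surely contains only the true sign vector. Moreover, $\mathbb E|\mathcal L_j|<25$ for all $j$.

*Proof:* See Appendix B. □

> **Algorithm 1: Recovery From $D+1$ Rank-One Measurements.**
>
> **Input:** $V$, $\{\tau_j\}$, and the measurements of (2), (5) and (9).
>
> **Step 1: Closed form.** Compute $G$, $\gamma$, $g$, and $p_j,r_j$ for $0\le j\le n$.
>
> **Step 2: Signs.** If $r_0=1+\sum_{j=1}^n3^{-j}r_j$, set every $\sigma_j=1$. Otherwise, build the lists (10) and take the member $\sigma$ of $\mathcal L_n$.
>
> **Step 3: Completion.** Set $Ze_{K+j}=p_j+\sigma_jr_jg-\tau_je_1$, and compute $Z_1$ by (4).
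>
> **Output:** The factors of $R=Z^HGZ$.

### D. Recovering $R$ by Linear Systems Alone

Our second design avoids both square roots and search. It rests on the identity
$$q(h+v+w)-q(h+v)-q(h+w)+q(h)=2\beta(v,w).\tag{11}$$
The base point $h$ cancels, so it may belong to a part of $R$ that is still unknown. The same measurements can be used afterwards to determine that part.

Let $s=\lceil 2n/(K+2)\rceil$, so that $1\le s\le n$ and $2(n-s)\le sK$. In this subsection, put
$$u_j=e_{K+j}+Vc_j,\qquad z_j=Zu_j=Ze_{K+j}+c_j,$$
where the $c_j\sim\mathcal{CN}(0,I_K)$ are independent of one another and of $V$. Call the last $s$ vectors $u_j$ *hubs*. From the others, form the list
$$u_1,\ \mathrm iu_1,\ \dots,\ u_{n-s},\ \mathrm iu_{n-s}.$$
Pad it to length $sK$ with *dummy* vectors $Vc'$, using a fresh independent $c'\sim\mathcal{CN}(0,I_K)$ each time. Split the list into $s$ groups of size $K$, one for each hub.

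In addition to (2), measure the following vectors for each hub $h$ and its group $w_1,\dots,w_K$:
$$h,\qquad h+v_k,\qquad h+w_l,\qquad h+v_k+w_l\qquad(1\le k,l\le K).\tag{12}$$
Vectors of the last type are omitted when $w_l$ is a dummy.

Decoding takes two passes. In the first, (11) gives $\beta(v_k,u_j)$ and $\beta(v_k,\mathrm iu_j)$ for all $k$ and all $j\le n-s$. Since
$$(Gz_j)_k=\beta(v_k,u_j)-\mathrm i\,\beta(v_k,\mathrm iu_j),$$
we obtain $z_1,\dots,z_{n-s}$. For a dummy, $ZVc'=c'$ is known already.

In the second pass, fix a hub $h$ and let $x=GZh$. For each $w\in\{v_1,\dots,v_K,w_1,\dots,w_K\}$, we now know $Zw$, and hence $q(w)=(Zw)^HG(Zw)$. Thus (1) gives $2K$ real linear equations
$$\operatorname{Re}(Zw)^T\operatorname{Re}x+\operatorname{Im}(Zw)^T\operatorname{Im}x=\tfrac12\big(q(h+w)-q(h)-q(w)\big).\tag{13}$$

*Proposition 3:* Almost surely, (13) has a unique solution for every hub.

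*Proof:* Since $Zv_k=e_k$, the equations with $w=v_k$ determine $\operatorname{Re}x$. The others form a square system for $\operatorname{Im}x$ with rows $\operatorname{Im}(Zw_l)^T$. These rows are distinct members of the family consisting of all $\operatorname{Im}z_j$, $\operatorname{Re}z_j$ and $\operatorname{Im}c'$. Given $V$, they are independent nondegenerate Gaussian vectors in $\mathbb R^K$. They are therefore almost surely linearly independent. □

This yields $Zh=G^{-1}x$ for each hub. Subtracting $c_j$ from each $z_j$ gives $Z_2$, and (4) completes the recovery.

## IV. Sample and Computational Complexity Analysis

### A. Guarantees of the Proposed Methods

The costs below are for computing $G$ and $Z$ from the observations. Writing out all entries of $R$ takes a further $\mathcal O(N^2K)$ operations.

**Theorem 1.** *Let $1\le K<N$, $T\ge1$ and $R\in\mathcal M_K$.*

*(a) The closed form given by (8) and (4) uses $2NK-K^2$ nonadaptive rank-one measurements and $\mathcal O(NK^2)$ operations. It recovers $R$ exactly with probability at least $1-T^{-2}$.*

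*(b) Algorithm 1 uses $2NK-K^2+1$ nonadaptive rank-one measurements and recovers $R$ exactly with probability one. It takes $\mathcal O(NK^2)$ operations, plus a search of expected cost $\mathcal O(N)$ that is entered with probability at most $T^{-2}$.*

*The implied constants are absolute.*

*Proof:* Correctness in (a) is Proposition 1. If the equality in Step 2 holds, the all-positive sign vector passes every test (10) and belongs to $\mathcal L_n$. By Proposition 2, Step 2 therefore returns the true signs almost surely in either branch. The equality holds whenever $t_1,\dots,t_n>0$, which bounds the probability of a search.

Inverting $G$ and $V_1$ costs $\mathcal O(K^3)$. Each pair $p_j,r_j$ with $j\ge1$ costs $\mathcal O(K^2)$. Computing $p_0$, $r_0$ and (4) costs $\mathcal O(NK^2)$.

For the search, precompute the $\theta_j$ by a backward sum. Store with each candidate its signed residual in (10) and a pointer to its parent. The cost is then $\mathcal O(n+\sum_j|\mathcal L_j|)$, whose expectation is $\mathcal O(n)$ by Proposition 2. □

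We do not bound the worst-case search time polynomially. The second design has a deterministic time bound.

**Theorem 2.** *Let $1\le K<N$ and $R\in\mathcal M_K$. The method of Section III-D recovers $R$ exactly with probability one from*
$$2NK-K^2+\Big\lceil\frac{2(N-K)}{K+2}\Big\rceil$$
*nonadaptive rank-one measurements. It uses only matrix arithmetic and linear solves, and takes $\mathcal O(NK^2)$ operations in the worst case.*

*Proof:* Correctness was shown in Section III-D. The number of vectors in (2) and (12) is
$$K^2+s(2K+1)+2(n-s)K=D+s.$$
The second pass costs $\mathcal O(sK^3)$, and $sK\le2n+K$. All other steps cost $\mathcal O(NK^2)$. □

For comparison, the operation count given in [1] has a term of order $(N-K)K^4$.

### B. Optimality of the Sample Complexity

The set $\mathcal M_K$ is a real-analytic manifold of dimension $D$. A subset is *null* if it has Lebesgue measure zero in every chart.

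**Theorem 3.** *Let $1\le K<N$, and consider any adaptive PSD scheme with $M$ measurements.*

*(a) If $M<D$, its probability of exact recovery is zero for almost every $R\in\mathcal M_K$.*

*(b) If $M=D$, its probability of exact recovery is below one on a non-null subset of $\mathcal M_K$.*

*Proof:* See Appendix C. □

**Corollary.** *Let $1\le K<N$ and $0\le\delta<1$. The least number of rank-one measurements that recovers each fixed $R\in\mathcal M_K$ exactly with probability at least $1-\delta$ is*
$$M^\star=\begin{cases}2NK-K^2+1,&\delta=0,\\ 2NK-K^2,&0<\delta<1.\end{cases}$$
*Neither adaptivity nor PSD sensing matrices of higher rank lower this number.*

*Proof:* Combine Theorem 3 with Theorem 1, taking $T=\delta^{-1/2}$ when $\delta>0$. □

Positivity of the sensing matrices is essential in Theorem 3(b). Indeed, $G$ and the vectors $V^HRe_{K+j}$ amount to $D$ real linear measurements, and they determine $R$ almost surely by (3) and (4).

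Theorem 1(a) is consistent with the non-uniqueness proved in [9]. Every choice of signs in (7) fits the first $D$ measurements, and the design makes one known choice likely to be correct.

### C. Precision

The weights in (9) are exponentially small, so the search may need data of very high precision. The closed form does not use (9), and it tolerates inverse-polynomial errors.

*Proposition 4:* There is an absolute constant $C$ with the following property. Let $R\in\mathcal M_K$ have largest eigenvalue $1$ and smallest nonzero eigenvalue $1/\kappa$. Let $0<\delta<1$, $T=4/\sqrt\delta$ and $P=N\kappa/\delta$. With probability at least $1-\delta$, whenever each of the $D$ measurements is perturbed by at most $\varepsilon\le P^{-C}$, the closed-form estimate is well defined and satisfies $\|\hat R-R\|_F\le P^C\varepsilon$.

*Proof:* See Appendix D. □

## V. Comparison of Measurement Counts

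The table lists the counts for recovery with probability one. The entries come from the formulas above, and no simulation is involved.

| $(N,K)$ | Method of [1] | Theorem 2 (linear) | Theorem 1(b) (optimal) |
|---|---|---|---|
| $(100,1)$ | 298 | 265 | 200 |
| $(200,2)$ | 994 | 895 | 797 |
| $(200,10)$ | 4090 | 3932 | 3901 |
| $(16,10)$ | 226 | 221 | 221 |

Theorem 1(b) uses strictly fewer measurements than [1] whenever $N-K\ge2$. Theorem 2 does so whenever $(N-K-1)K\ge2$, and it is itself optimal for $N\le 3K/2+1$. For phase retrieval, Theorem 2 replaces $3N-2$ by $\lceil(8N-5)/3\rceil$.

## VI. Conclusion

For a fixed complex PSD matrix of known rank $1\le K<N$, exactly $2NK-K^2+1$ noiseless rank-one measurements are necessary and sufficient for recovery with probability one. A closed form followed by a search of expected linear cost attains this count. We have not determined the smallest excess that linear solves alone can attain when $N>3K/2+1$.

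## Appendix

### A. Proof of Proposition 1

Let $\Lambda=\|e_1^T\Gamma^{-1}\|_2$. The first row of $\Gamma^{-1}$ annihilates columns $2,\dots,K$ of $\Gamma$ and maps the first column to $1$. Hence $1/\Lambda$ is the distance from the first column to the span of the others. Given those others, this distance is the modulus of a $\mathcal{CN}(0,1)$ variable. Thus $\Lambda^{-2}$ is exponential with mean one, and for $\lambda>0$,
$$\Pr(\Lambda\ge\lambda)=1-e^{-1/\lambda^2}\le\lambda^{-2},\qquad \mathbb E\Lambda=\int_0^\infty x^{-1/2}e^{-x}\,dx=\sqrt\pi.\tag{14}$$
Since $\|U^He_{K+j}\|_2\le1$,
$$t_j=\tau_j+\operatorname{Re}\big(e_1^T\Gamma^{-1}U^He_{K+j}\big),\qquad |t_j-\tau_j|\le\Lambda.\tag{15}$$
All $t_j$ are therefore positive when $\Lambda<T$, and (14) gives the claim. □

### B. Proof of Proposition 2

Condition on $V$. By (15), the variables $t_1,\dots,t_n$ are independent, and each is uniform on an interval of length $T$. Almost surely none of $t_0,\dots,t_n$ vanishes. Also $r_l\le2T+\Lambda$ for $l\ge1$, so
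$$\theta_j\le\bar\theta_j:=\tfrac12(2T+\Lambda)3^{-j}.$$

Describe a candidate $(\sigma_0,\dots,\sigma_j)$ by its signs relative to the truth, defined by $\sigma_lr_l=\omega_lt_l$. Put
$$F=\{1\le l\le j:\ \omega_l\ne\omega_0\}.$$
Candidates correspond bijectively to pairs $(\omega_0,F)$, and the true one corresponds to $(1,\emptyset)$.

After multiplication by $\omega_0$, the expression inside the absolute value in (10) equals
$$(1-\omega_0)+2\sum_{l\in F}3^{-l}t_l+\sum_{l>j}3^{-l}t_l .$$
The last sum has modulus at most $\theta_j$. Every member of $\mathcal L_j$ therefore satisfies
$$\Big|\frac{1-\omega_0}{2}+\sum_{l\in F}3^{-l}t_l\Big|\le\theta_j\le\bar\theta_j.\tag{16}$$

For $j=n$, we have $\theta_n=0$. If $F\ne\emptyset$, then (16) has probability zero. If $F=\emptyset$, it forces $\omega_0=1$. There are finitely many pairs, so uniqueness follows.

For general $j$, fix a pair with $F\ne\emptyset$ and let $k=\min F$. Given all $t_l$ with $1\le l\le n$ and $l\ne k$, condition (16) confines $t_k$ to an interval of length $2\cdot3^k\bar\theta_j$. Its probability is thus at most $(2+\Lambda/T)3^{k-j}$.

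There are $2^{j-k}$ sets $F$ with minimum $k$. Counting also $F=\emptyset$ and both values of $\omega_0$, we get
$$\mathbb E\big[|\mathcal L_j|\,\big|\,V\big]\le2\Big(1+(2+\Lambda/T)\sum_{k=1}^j(2/3)^{j-k}\Big)\le14+6\Lambda/T.$$
By (14) and $T\ge1$, it follows that $\mathbb E|\mathcal L_j|\le14+6\sqrt\pi<25$. □

### C. Proof of Theorem 3

The proof for $K=1$ in [9] applies mod-2 degree theory to a fixed map on projective space. An adaptive measurement map may be discontinuous, and the matrices of rank at most $K$ form a singular set. We instead follow a single sequence of answers until only a curve remains.

We use two standard facts.

* *Sard's theorem* [17]: almost every real number is a regular value of a given smooth real function on a manifold.
* *Slicing:* let $f$ be real-analytic and nonconstant on each component of a real-analytic manifold. A Borel set is null if and only if, for almost every $y$, it meets the regular part of $f^{-1}(y)$ in a null subset of that part.

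For the second fact, the critical set of $f$ is null, because a nonzero analytic function on a connected domain has a null zero set [18]. Away from the critical set, apply Fubini's theorem in countably many charts that have $f$ as a coordinate.

*Lemma 1:* A deterministic scheme with $M$ measurements recovers only a null subset of any real-analytic submanifold $\mathcal F\subseteq\mathcal M_K$ of dimension $d>M$.

*Proof:* We use induction on $M$. For $M=0$, at most one matrix is recovered. For $M\ge1$, we may assume that $\mathcal F$ is connected. Let $f$ be the first measurement functional.

If $f$ is constant on $\mathcal F$, apply the induction hypothesis to the remaining measurements. Otherwise, the regular part of each level set is empty or has dimension $d-1>M-1$. On it, the scheme continues as a fixed scheme with $M-1$ measurements. The induction hypothesis and slicing complete the proof. □

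Applying Lemma 1 to each seed and using Fubini's theorem proves (a).

For (b), Fubini's theorem shows that it suffices to rule out a deterministic scheme with $D$ measurements whose failure set $E\subset\mathcal M_K$ is null. Suppose such a scheme exists.

*Step 1: Choosing the answers.* For $0\le k\le K$, let $\mathcal M_k$ be the manifold of PSD matrices of rank $k$. Its dimension is $2Nk-k^2$. We choose answers $y_1,\dots,y_{D-1}$ in turn. Let $f_m=\operatorname{tr}(A_m\,\cdot)$ be the functional that the scheme selects after $y_1,\dots,y_{m-1}$, and put
$$\mathcal F_m^k=\{R\in\mathcal M_k:\ f_l(R)=y_l\text{ for }l\le m\}.$$
We maintain two properties, both of which hold for $m=0$.

1. For each $k\le K$, the differentials of $f_1,\dots,f_m$ on $\mathcal M_k$ are linearly independent at every point of $\mathcal F_m^k$.
2. The manifold $\mathcal F_m^K$ is nonempty, and $E\cap\mathcal F_m^K$ is null in it.

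Suppose they hold for $m-1$, where $m\le D$. Then $f_m$ is nonconstant on every component of $\mathcal F_{m-1}^K$. Otherwise, the remaining $D-m$ measurements would recover almost every point of a manifold of dimension $D-m+1$, contradicting Lemma 1.

In particular, $f_m(\mathcal F_{m-1}^K)$ contains an interval. By Sard's theorem, almost every $y$ in that interval is a regular value of $f_m$ on all the manifolds $\mathcal F_{m-1}^k$. By slicing, $E$ is null in almost every level set of $f_m$ on $\mathcal F_{m-1}^K$. For $m\le D-1$, choose $y_m$ satisfying both conditions. This preserves properties 1 and 2.

*Step 2: The remaining curve is a closed set.* The set $\mathcal C=\mathcal F_{D-1}^K$ is a nonempty one-dimensional analytic manifold without boundary. By Step 1 with $m=D$, the functional $f_D$ is nonconstant on each of its components.

For $k<K$,
$$\dim\mathcal M_k\le D-(2n+1)<D-1,$$
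so property 1 forces $\mathcal F_{D-1}^k=\emptyset$. Hence $\mathcal C$ is the intersection of an affine subspace with the closed set $\{R\succeq0:\operatorname{rank}R\le K\}$. It is therefore closed in the space of Hermitian matrices.

*Step 3: The matrix $S=\sum_{m=1}^DA_m$ is positive definite.* Choose $XX^H\in\mathcal C$, with $X\in\mathbb C^{N\times K}$, at which $f_D|_{\mathcal C}$ has nonzero derivative. At this point, $f_1,\dots,f_D$ are independent on the $D$-dimensional tangent space of $\mathcal M_K$. No nonzero tangent vector is annihilated by all of them.

Suppose $Sw=0$ with $w\ne0$. Since each $A_m\succeq0$, we have $A_mw=0$ for all $m$. Let $x\ne0$ be the first column of $X$. Perturbing this column in the direction $\alpha w$, $\alpha\in\mathbb C$, gives the tangent vector
$$\alpha wx^H+\bar\alpha xw^H.$$
Every $f_m$ annihilates this vector, so it is zero. Taking $\alpha=1$ and $\alpha=\mathrm i$ gives $wx^H=0$, a contradiction.

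*Step 4: Two recovered matrices have the same data.* For $R\in\mathcal C$,
$$\lambda_{\min}(S)\operatorname{tr}R\le\operatorname{tr}(SR)=y_1+\dots+y_{D-1}+f_D(R).$$
By Steps 2 and 3, the sublevel sets of $f_D$ on $\mathcal C$ are compact. Thus $f_D$ attains a minimum $\mu$ on $\mathcal C$.

Take an analytic local parameter $\xi$ centered at a minimizer. As $f_D$ is nonconstant on that component,
$$f_D=\mu+c\,\xi^{2\ell}+\mathcal O(\xi^{2\ell+1})$$
for some $c>0$ and integer $\ell\ge1$. For small $\eta>0$, two disjoint arcs, one on each side of the minimizer, are therefore mapped diffeomorphically onto $(\mu,\mu+\eta)$.

The set $E$ is null in both arcs, so its images in this interval are null. Consequently, two distinct matrices in $\mathcal C\setminus E$ have the same value of $f_D$. They also produce the same first $D-1$ answers. The scheme returns the same output for both, although it recovers both. This contradiction proves (b). □

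### D. Proof of Proposition 4

Each row norm of $\Gamma^{-1}$ and of $V_1^{-1}$ has the distribution of $\Lambda$. By (14), a union bound over rows, and Markov's inequality for $\|V\|_F^2$, each of the following fails with probability at most $\delta/4$:
$$\Lambda\le\frac T2,\qquad \|\Gamma^{-1}\|_F^2\le\frac{4K^2}{\delta},\qquad \|V_1^{-1}\|_F^2\le\frac{4K^2}{\delta},\qquad \|V\|_F^2\le\frac{4NK}{\delta}.$$
Assume all four hold. By (15), $t_j\ge T/2\ge2$. The closed form is then exact on noiseless data, and every radicand in (7) is at least $4$. Furthermore,
$$\|G\|_2\le\|V\|_F^2,\qquad \|G^{-1}\|_2\le\kappa\|\Gamma^{-1}\|_F^2,\qquad \lambda_{\min}(G)\le\gamma\le\lambda_{\max}(G).$$
Since $P\ge2$, the data and all of $V$, $V_1^{-1}$, $G^{\pm1}$, $\gamma^{\pm1}$ and $\tau_j$ have norm at most $P^{\mathcal O(1)}$.

Treat all $j$ simultaneously. The decoder is then a composition of a number of array operations that is independent of $N$ and $K$. These operations are real-linear or real-bilinear maps of norm at most $P^{\mathcal O(1)}$, inversions of $G$ and $(G^{-1})_{11}$, and the entrywise square root in (7).

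By the bounds above, each operation has exact input of norm at most $P^{\mathcal O(1)}$, and is $P^{\mathcal O(1)}$-Lipschitz on a ball of radius $P^{-\mathcal O(1)}$ around that input. For inversion, this follows from
$$\|A^{-1}-B^{-1}\|_2\le4\|G^{-1}\|_2^2\,\|A-B\|_2,$$
which holds when $A$ and $B$ are within $1/(2\|G^{-1}\|_2)$ of $G$. Composing this bounded number of estimates gives the claim for a sufficiently large absolute constant $C$. □
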